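# On exact dual-rate consensus by designed sampling instants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dual-rate consensus, each single-integrator agent runs a fast proportional controller on its own state and on delayed, held samples of its neighbors. We ask how fast this system can converge when the gain, the weights and the constant positive delays are given, and only the sampling instants may be designed. The instants are real numbers, chosen offline from the network model and independently of the initial state. We show that finitely many samples can bring all agents exactly to the average of their initial states. If every link has its own instants, this is possible on a strongly connected weighted digraph if and only if the digraph is not a directed cycle. We then consider broadcasting on a connected undirected graph with equal-neighbor weights and a common delay. Here it is possible if and only if there are $n\ge3$ agents and the adjacency matrix is nonsingular. For a fixed gain and delay, $O(n^6\log n)$ broadcasts per agent suffice. If the adjacency matrix is singular, the best rate under broadcasting equals the controller gain, whatever the spectral gap and the delay.

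## I. Introduction

An agent in a network can usually read its own state far more often than it hears from its neighbors, and what it hears is delayed. Atay [2] showed that consensus survives such transmission delays. The speed of convergence is more delicate. For example, Ballotta and Gupta [3] found that a sparser controller can be faster when the delay depends on the architecture. Event-triggered schemes [4] and the protocol of Sawant *et al.* [5] save messages, typically while reaching consensus asymptotically or up to a tolerance.

Umsonst and Ferizbegovic [1] studied the dual-rate controller under delay and asked how often the agents should transmit. They observed that a longer sampling period can speed up convergence, and they optimized one period shared by all agents through a dominant pole approximation. Individual sampling was left as future work. This paper takes up the question behind their observation: how much can be gained from the timing of the measurements if the controller is left untouched? We find that, apart from the exceptions characterized below, timing alone gives exact convergence in finite time.

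Earlier finite-time schemes design more than the timing of the measurements. Sundaram and Hadjicostis [6] let each agent compute the limit from its stored history. Kibangou [7] uses the reciprocals of the Laplacian eigenvalues as step sizes. These can be read as sampling intervals of a delay-free controller that also holds its own state and therefore overshoots, which the dual-rate controller never does.

The results closest to ours keep every update a convex combination. Ko and Gao [8] and Hendrickx *et al.* [9] reach the average on connected undirected graphs by designing time-varying weights. On digraphs, stochastic weights with a positive diagonal can succeed only if there is a simple cycle of even length, and they fail on directed cycles [9]. Shi *et al.* [10] obtain finite-time gossip by ordering instantaneous midpoint updates between arbitrary pairs of agents. Their symmetric algorithm exists only if $n$ is a power of two. The works [8]–[10] have no delay, and they can switch links off. In our setting a silent link keeps acting, at full weight, through its last sample.

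We make three contributions. First, we characterize the strongly connected digraphs on which link-wise sampling reaches the exact average, for arbitrary positive weights and link delays. Second, in the undirected setting of [1], we characterize when broadcasting does so and give a polynomial bound on the time and the number of messages. Third, we determine the best rate under broadcasting on graphs with a singular adjacency matrix. The exact results need real-valued instants, so we also show what remains when the instants are rounded to the controller's time grid.

Section II defines the system and the problems. Section III states the results, and Section IV derives them from two steering propositions, which are proved in the Appendix. Section V gives examples and Section VI concludes.

*Notation:* The all-ones vector is $\mathbf 1$, the maximum norm is $\|\cdot\|$, and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. A set $U$ has $\#U$ elements. Constants in $O(\cdot)$ depend only on the product of the gain and the delay.

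## II. Problem Formulation

We consider $n\ge2$ single integrators with the closed-loop dynamics

$$\dot x_i(t)=\kappa\sum_{j=1}^np_{ij}\big(z_{ij}(t-h_{ij})-x_i(t)\big),\tag{1}$$

where $\kappa>0$ is the gain. There is a link $j\to i$, with delay $h_{ij}$, whenever $p_{ij}>0$. The signal $z_{ij}(t)$ is the most recent sample of $x_j$ taken for this link, and it equals $x_j(0)$ before the first sample. We call $\sum_jp_{ij}z_{ij}(t-h_{ij})$ the *target* of agent $i$.

**Assumption 1.** The matrix $P=(p_{ij})$ is row-stochastic and irreducible and has a zero diagonal. The delays are constant and positive, and $h$ denotes the largest one.

The network of [1] is the following special case.

**Assumption 2.** We have $P=D^{-1}A$, where $A$ is the adjacency matrix of a connected simple undirected graph and $D=\mathtt{diag}(d_1,\dots,d_n)$ contains the degrees. All delays equal $h>0$.

A *timetable* assigns a locally finite set of sampling instants in $[0,\infty)$ to each link. It is a *broadcast* timetable if this set depends only on the sender, and then we write $z_{ij}=y_j$. It is *common* if all links have the same set.

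**Remark 1.** The controller of [1] has period $T$ and gain $\epsilon$, with $\epsilon T\in(0,1)$. Put $e^{-\kappa T}=1-\epsilon T$. If the delay and all instants are multiples of $T$, that system coincides with (1) at the times $kT$. Its timetable is common and periodic. Allowing a real-valued period, as in [1, Sec. IV], amounts to studying (1).

A timetable is *exact* if it is finite and there is a time $t_f$ such that

$$x(t)=\tfrac1n\mathbf 1\mathbf 1^\top x(0)\quad\text{for all }t\ge t_f\text{ and all }x(0)\in\mathbb R^n.$$

It has *rate* $\gamma$ if, for some $C$, we have $\operatorname{osc}x(t)\le Ce^{-\gamma t}\operatorname{osc}x(0)$ for all $t$ and $x(0)$.

**Problem 1.** Determine which networks have an exact timetable, and which have an exact broadcast timetable.

**Problem 2.** Bound the length of exact broadcast timetables, and find the best rate when the graph's spectrum rules them out.

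## III. Convergence to the average in finite time

We begin with two limitations. Let $\lambda_1$ be the smallest positive eigenvalue of the normalized Laplacian $I-D^{-1}A$. It satisfies $\lambda_1\le1$ unless the graph is complete [11, Lemma 1.7]. In all proofs we rescale time so that $\kappa=1$.

**Proposition 1.** *Let Assumption 2 hold. If $\lambda_1\le1$, no common timetable, periodic or not, has a rate above $\kappa\lambda_1$. Moreover, every exact timetable has $\kappa t_f\ge1/(2\lambda_1)$.*

*Proof.* Let $x(0)=v$ be an eigenvector for $\lambda_1$ with $\|v\|=1$. A common timetable gives $x(t)=a(t)v$. As long as all samples in use were taken at times $s$ with $a(s)\ge e^{-\lambda_1s}$, we have $\dot a\ge-a+(1-\lambda_1)e^{-\lambda_1t}$. Induction over intervals of length $h$ gives $a(t)\ge e^{-\lambda_1t}$.

For any timetable, $x-v$ obeys (1) with the extra input $-\lambda_1v$. The same induction gives $\|x(t)-v\|\le\lambda_1t$. Since $v$ has entries of both signs, $\operatorname{osc}x(t)\ge1-2\lambda_1t$. ∎

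Individual instants remove the limit on the rate.

**Theorem 1.** *Under Assumption 1, an exact timetable exists if and only if the digraph is not a directed cycle. Two agents count as a directed cycle.*

In particular, every connected undirected graph with $n\ge3$ has an exact timetable.

**Theorem 2.** *Let Assumption 2 hold.*

*(a) An exact broadcast timetable exists if and only if $n\ge3$ and $A$ is nonsingular.*

*(b) In that case there is one for which $\kappa t_f$ and the number of broadcasts per agent are $O(n^6\log n)$.*

*(c) If $A$ is singular, the largest rate of a broadcast timetable is $\kappa$. It is attained by repeating a finite timetable periodically.*

The gain, the delays and the size of the spectral gap play no role in either criterion. Each impossibility proof uses a single initial state, so it also covers event-triggered instants. There are graphs with $\lambda_1=O(n^{-3})$ [12]. By Proposition 1, the exponent 6 in the bound on $t_f$ therefore cannot be lowered below 3.

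For a controller with period $T$ we obtain the following.

**Corollary 1.** *Fix $\kappa$, $h$ and a graph with $n\ge3$ satisfying Assumption 2. There is a $c>0$ such that, for all sufficiently small $T$ with $h/T\in\mathbb N$, some timetable with instants in $T\mathbb N$ has rate $c\log(1/T)$. If $A$ is nonsingular, it can be a broadcast timetable.*

Thus a faster local controller can be turned into arbitrarily fast consensus, while on a non-complete graph a common clock stays limited to $\kappa\lambda_1$.

## IV. Construction of the timetables

### A. Preliminaries

The *values* at time $t$ are the states $x_i(t)$ and the samples that are held or in transit. The network is *quiet* if no sample is in transit, and its state is then $(x,z)$. It is *agreed* if all values are equal. We use two elementary facts.

**(F1)** For a fixed timetable the evolution is linear, and the interval spanned by the values never grows. Hence an agreed network stays agreed, and we may shift all values or multiply them by a nonzero constant.

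**(F2)** For a fixed number of instants, the samples and the trajectory on bounded intervals are locally Lipschitz functions of the instants. Indeed, for each order of the sampling and arrival events they are polynomials in exponentials. The formulas agree where events coincide, because $x$ is continuous.

**Lemma 1.** *Let $Q$ be obtained from $P$ by replacing at least one positive entry by zero. Let $r:[0,t_1]\to\mathbb R^n$ be continuous and piecewise smooth, with $\|r\|\le M$ and*

$$|\dot r_i(t)+r_i(t)|\le\sum_kq_{ik}\max_{s\in[t-h-1,t]}|r_k(s)|\qquad(t\ge h+1).$$

*For $0<\delta\le M/2$ there is a $\Theta$, independent of $r$ and $t_1$, such that $\|r\|\le\delta$ on $[\Theta,t_1]$. If Assumption 2 holds and $Q$ has a zero row, then $\Theta=O(n^3\log(M/\delta))$.*

*Proof.* Let $E_i(k)$ be the maximum of $|r_i|$ on $[k(h+2),t_1]$. Integration over $[t-1,t]$ gives $E(k+1)\le WE(k)$, where $W=e^{-1}I+(1-e^{-1})Q$. The entries of $W^k\mathbf 1$ are the survival probabilities of a lazy random walk that is killed when it uses a deleted entry. They tend to zero by irreducibility.

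On a connected undirected graph with $m$ edges, expected hitting times are at most $2m(n-1)$ [13]. With a zero row, the expected lifetime is therefore at most $2n^3$. By Markov's inequality, the survival probability halves every $4n^3$ steps. ∎

### B. From one initial state to all of them

The *cost* of a finite timetable is the larger of its duration and its largest number of samples on a link. The next lemma shows that it suffices to steer one known state to some agreed state. Its first step is the usual concatenation argument for synchronizing automata, whose connection with consensus is discussed in [14].

**Lemma 2.** *Suppose that every quiet state is led to an agreed state by some finite timetable, which may depend on that state. Then an exact timetable exists. The same holds for broadcast timetables and states $(x,y)$. In the broadcast case under Assumption 2, if all the given timetables cost at most $K$, the exact one costs at most $2nK+O(n^4\log n)$.*

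*Proof.* Take a basis of the space of quiet states. Apply a timetable that makes the first basis vector agreed, then one that does so for the current image of the second, and so on. By (F1), the concatenation $\mathcal C$ maps every quiet state to an agreed state. In the broadcast case it has $2n$ parts.

It remains to make the agreed value the average. Fix an integer $S$. For a probability vector $s$, let agent $i$ broadcast at the instants $\min(nSs_i+k,\,nS)$ for $k=0,\dots,nS$. Then wait for time $h$ and apply $\mathcal C$. The final value is $w(s)^\top x(0)$, where $w(s)$ is a probability vector by (F1) and is continuous in $s$ by (F2).

We claim that, for large $S$,

$$s_i=0\quad\Longrightarrow\quad w_i(s)<1/n.\tag{2}$$

If $s_i=0$, some $j\ne i$ has $s_j>1/n$ and is silent on $[0,S]$. Let $x(0)$ be the indicator vector of $i$. On $[h+1,S]$, every sample in use is either zero or at most $h+1$ old. Apply Lemma 1 with row $j$ deleted, $r_j=0$, $r_k=x_k$ for $k\ne j$, and $\delta=1/(3n)$. After time $\Theta+h+1$, all values other than $x_j$ are at most $\delta$. After a further time $\log(3n)$, also $x_j\le2\delta$. By (F1) this proves (2), with $S=O(n^3\log n)$ under Assumption 2.

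Put $g_i(s)=\max(0,\,1/n-w_i(s))$. By Brouwer's theorem, the map $s\mapsto(s+g(s))/(1+\mathbf 1^\top g(s))$ has a fixed point, at which $g=(\mathbf 1^\top g)s$. If $g\ne0$, then $w_i<1/n$ whenever $s_i>0$, and by (2) also whenever $s_i=0$. This contradicts $\mathbf 1^\top w=1$. Hence $g=0$ and $w=\mathbf 1/n$. ∎

### C. Steering a known state

The main work lies in the following two results.

**Proposition 2.** *Let Assumption 1 hold, and suppose that the digraph is not a directed cycle. Then every quiet state is led to an agreed state by some finite timetable.*

*Proof.* See Appendix A. ∎

**Proposition 3.** *Let Assumption 2 hold with $n\ge3$. Then every quiet state $(x,y)$ with $x\in\operatorname{range}P$ is led to an agreed state by some finite broadcast timetable. If $A$ is nonsingular, the cost is $O(n^5\log n)$.*

*Proof.* See Appendix B. ∎

Both proofs use outdated samples on purpose. A sample that is not refreshed acts as a source and pulls the network across the intended consensus value. During the crossing, any sufficiently small value can be captured by sampling at the right instant. We capture zeros to remove links or agents from the problem, and a small value of the old sign to serve as the next source.

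### D. The obstruction on cycles

The next proof counts sign changes, in the spirit of the discrete Lyapunov functions for cyclic delay systems [15].

**Lemma 3.** *On a directed cycle with positive delays, no timetable brings $x(0)=(1,0,\dots,0)^\top$ to rest at a consensus point in finite time.*

*Proof.* Let agent $i$ listen to agent $i-1$, with indices modulo $n$. Suppose that $x(t)=c\mathbf 1$ for all large $t$. Since $x_1(t)\ge e^{-t}$ and $x_2(t)\le1-e^{-t}$, we have $0<c<1$. Call a maximal interval on which $x_i\ne c$ an *excursion* of $i$. Agent $i$ has a finite number $L_i\ge1$ of excursions, and the last one ends at some time $t_i$.

A target of $i$ that differs from $c$ was sampled during an excursion of $i-1$. The index of that excursion is nondecreasing in time. Just before an excursion of $i$ ends, the target and $x_i$ lie strictly on opposite sides of $c$. Just after an excursion other than the first begins, they lie strictly on the same side. So the index is at least $k$ at the end of the $k$th excursion of $i$, and $L_{i-1}\ge L_i$.

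Going around the cycle, all $L_i$ are equal. The target just before $t_i$ therefore comes from the last excursion of $i-1$. The target just after $t_i$ equals $c$ and was sampled later, so not before $t_{i-1}$. Hence $t_i\ge t_{i-1}+h_{i,i-1}$ for every $i$, which is impossible. ∎

### E. Proofs of the main results

*Proof of Theorem 1.* Combine Proposition 2 with Lemmas 2 and 3. ∎

*Proof of Theorem 2.* Proposition 3 and Lemma 2 give (b) and the sufficiency in (a). Lemma 3 excludes $n=2$.

Now let $A$ be singular, which forces $n\ge3$, and take $w\ne0$ with $w^\top P=0$. Then $w^\top\mathbf 1=w^\top P\mathbf 1=0$. Under broadcasting, $\dot x=Py(t-h)-x$, so $w^\top x(t)=e^{-t}w^\top x(0)$. This excludes both exactness and any rate above $1$.

To attain rate $1$, note that $\mathcal X=\{(x,y):x\in\operatorname{range}P\}$ is invariant. By Proposition 3 and concatenation, some broadcast timetable of duration $t_p$ has a transition matrix $\Phi$ that maps $\mathcal X$ to agreed states. The matrix $\Phi-e^{-t_p}I$ maps every quiet state into $\mathcal X$. Hence $\Phi^k=e^{-(k-1)t_p}\Phi$ modulo agreed states. By (F1), periodic repetition has rate $1$. ∎

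*Proof of Corollary 1.* Round the instants and the duration of the timetable $\mathcal C$ from Lemma 2 up to multiples of $T$. By (F1) and (F2), one run shrinks the interval spanned by the values by a factor of at most $CT$, with $C$ independent of $T$. The duration stays bounded as $T\to0$, so periodic repetition gives the claim. ∎

## V. Examples

Both six-agent graphs in [1, Sec. V] have nonsingular adjacency matrices. With the eigenvalues reported there, Proposition 1 limits every common timetable to rates of about $0.446\kappa$ and $0.342\kappa$, respectively. On the second graph, the simulations of [1] found no benefit in slower sampling. By Theorem 2, both graphs nevertheless reach the exact average after finitely many individually timed broadcasts.

On a path with $n\ge3$ agents, a common timetable has rate at most $\kappa(1-\cos\frac{\pi}{n-1})$, which is of order $\kappa/n^2$. The adjacency matrix is nonsingular exactly when $n$ is even. Broadcasting can therefore be exact for even $n$, and its best rate is $\kappa$ for odd $n$. Link-wise sampling can be exact in both cases.

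Finally, take two directed triangles that share one vertex. This digraph has no simple cycle of even length, so no sequence of stochastic matrices with positive diagonals reaches consensus on it in finite time [9, Prop. 2]. Theorem 1 gives an exact timetable for any fixed weights. The two statements are consistent because the held samples act as memory.

## VI. Conclusion

We have determined when the sampling instants alone can make the delayed dual-rate controller reach the average exactly. With link-wise sampling on strongly connected digraphs, only directed cycles fail. With broadcasting in the setting of [1], the exceptions are two agents and singular adjacency matrices, and in the singular case the best rate is the controller gain.

Several questions remain. First, our timetables use an exact, noise-free model and precise clocks, and we make no claim about their numerical conditioning. Second, the worst-case duration of an exact broadcast timetable lies between order $n^3$ and order $n^6\log n$, and we give no bound for general digraphs. Third, it is open whether the agents can find such instants from local information.

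## Appendix

### A. Proof of Proposition 2

Since the digraph is strongly connected and not a cycle, some agent $b$ has two incoming links $u\to b$ and $v\to b$. We call them the *root links*. Fix a spanning tree directed away from $b$. Links that are neither tree links nor root links are *spare*.

A link is *live* while it is sampled at unit intervals and *frozen* while it is not sampled. Suppose that a fixed nonempty set of links is frozen and all others are live. By Lemma 1, $x$ then converges to the unique solution of

$$\phi_i=\sum_{j\to i\text{ frozen}}p_{ij}z_{ij}+\sum_{j\to i\text{ live}}p_{ij}\phi_j.\tag{3}$$

**Step 1: Making the root links differ.** Call an agent *stuck* if its state is constant under every timetable. Suppose that no timetable gives $z_{bu}\ne z_{bv}$. Then no timetable changes either sample, since we could stop at the first change. So $u$ is stuck.

If $i$ is stuck, no timetable changes any $z_{ij}$, since stopping at the first such change would alter the target of $i$. Thus every in-neighbor $j$ is stuck, with $x_j=z_{ij}$. By strong connectivity all agents are stuck and $x=Px$, so the network is already agreed. We may therefore assume that $z_{bu}>z_{bv}$.

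**Step 2: Setting the spare links to zero.** Freeze the root links and make all others live. By (3), $x$ converges to $\theta\mathbf 1$ with $z_{bv}<\theta<z_{bu}$. Shift the values so that $\theta<0<z_{bu}$, and wait until all states are negative.

Keep $u\to b$ frozen. Sample and freeze each spare link when its sender first equals $0$. Make $v\to b$ live, and sample and freeze it when $x_v$ first equals $-\eta$, for a small $\eta>0$.

For $\eta=0$ and any set of links frozen in this way, the solution of (3) is nonnegative. It is positive at $b$, and hence positive along the tree. By continuity it is also positive for small $\eta$. So every sender reaches its level in finite time. The spare links now hold $0$ and are never sampled again. We wait until all states and all values on tree links are positive.

**Step 3: Disconnecting the agents from the root.** We retire the agents other than $b$ one at a time, maintaining the following properties.

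- The agents not yet retired, called *active*, form a subtree that contains $b$ and whose links are live. Their states and the values on these links have a common strict sign.
- A retired agent has its tree link frozen at $0$, and its state is nonzero and decays to $0$. If $u$ is retired then $x_u>0$, and if $v$ is retired then $x_v<0$.
- The root links are frozen, with $z_{bu}>0>z_{bv}$.

Suppose that the common sign is positive. Choose $\eta\in(0,x_u)$ with $p_{bu}\eta+p_{bv}z_{bv}<0$. Make $u\to b$ live, and sample and freeze it when $x_u$ first equals $\eta$. This instant comes: a retired $u$ tends to $0$, and an active $u$ would otherwise tend to $p_{bv}z_{bv}/(1-p_{bu})<0$. Afterwards all active agents converge to $p_{bu}\eta+p_{bv}z_{bv}$, so the common sign becomes negative. The opposite reversal is symmetric.

During a reversal we may retire one leaf $i\ne b$ of the active tree. Let $t_i$ be the infimum of the times at which its parent has the new sign. Sample the tree link of $i$ at $t_i$ and freeze it. The sample is $0$, and $x_i$ keeps the old sign and decays. The reversal still completes, also if $i$ is $u$ or $v$.

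Inserting idle reversals where needed, we retire $u$ while it is positive and $v$ while it is negative. Since trajectories are piecewise monotone, the parent of $i$ has the sign opposite to $x_i$ immediately after $t_i$.

**Step 4: Bringing the root to rest.** No agent now samples $b$. A sample arriving at time $t$ on a root link contributes

$$f(t)=p_{bu}x_u(t-h_{bu})\quad\text{or}\quad-g(t)=p_{bv}x_v(t-h_{bv})$$

to the target of $b$. For large $t$, both $f$ and $g$ are positive multiples of $e^{-t}$. Given a large $\tau_u$, define $\tau_v$ by $g(\tau_v)=f(\tau_u)$. The distance $\Delta=|\tau_u-\tau_v|$ does not depend on $\tau_u$.

Choose $s$, then $s'$, then $\tau_u$ sufficiently large. Let samples arrive on $v\to b$ at $s$ and $\tau_v$. Let samples arrive on $u\to b$ at a time $\sigma\in[s',\tau_u]$ and at $\tau_u$. From $\tau=\max(\tau_u,\tau_v)$ on, the target of $b$ is zero. Put $a=p_{bu}z_{bu}/2$, with $z_{bu}$ as at the end of Step 3.

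- If $\sigma=\tau_u$, the target is at least $a$ on $[s,\tau_u)$ and at least $-g(s)$ afterwards. Hence $x_b(\tau)\ge e^{-\Delta}a/2-g(s)>0$.
- If $\sigma=s'$, the target is at most $-g(s)/2$ on $[s',\min(\tau_u,\tau_v))$ and at most $f(s')$ afterwards. Hence $x_b(\tau)\le-e^{-\Delta}g(s)/4+f(s')<0$.

Some $\sigma$ therefore gives $x_b=0$ from $\tau$ on. Fix $T_b>\tau$. Both inequalities are strict and $g$ is strictly decreasing. By (F2), this step still succeeds before $T_b$ if the instants $t_i$ are changed slightly and $\tau_v$ and $\sigma$ are chosen again.

**Step 5: Bringing the other agents to rest.** Treat the agents in reverse order of retirement, so that parents come before children. For agent $i$, replace $t_i$ by $t_i+\varepsilon_i$ with a small $\varepsilon_i>0$. The run up to that instant is unchanged, and in particular the spare links still hold $0$.

The last sample of $i$ is now small and has the sign opposite to $x_i$. So $x_i$ crosses zero transversally at a time $T_i$, and $T_i\to\infty$ as $\varepsilon_i\to0$. Choose $\varepsilon_i$ so small that $T_i>T_j+h$ for the parent $j$ of $i$, that the same inequalities persist for the agents already treated, and that Step 4 still succeeds.

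Carry out Step 4. Then add on the tree link of each $i\ne b$ a sample that arrives at $T_i$. By induction along the tree, this sample is $0$, and $x_i=0$ from $T_i$ on. Finally, let zero samples arrive simultaneously on the two root links. All values are then zero. ∎

### B. Proof of Proposition 3

Choose $\xi$ with $P\xi=x$ at the initial time, and let it evolve by

$$\dot\xi_i(t)=y_i(t-h)-\xi_i(t).$$

Then $x=P\xi$ at all times, and a broadcast of $i$ sets $y_i=(P\xi)_i$. The *size* is the largest modulus among the $\xi_i$ and the broadcasts held or in transit. It never grows.

An agent is *parked* if $\xi_i=0$ and its last broadcast was $0$ and has arrived. A silent parked agent stays parked whatever the others do. If all agents are parked, the network is agreed.

Let $U$ be the set of agents that we have not yet parked, identified with its induced subgraph. A vertex is *removable* if $U$ is connected without it. Put

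$$\rho=n^{-n}/10,\qquad\Lambda=\log(1/\rho)=O(n\log n).$$

**Floods.** Suppose that $y_u=1$ for a *source* $u\in U$. Let $F\subset U\setminus\{u\}$ with $\#F\le2$, and let $R$ be the component of $u$ in $U\setminus F$. Suppose that each $f\in F$ has a neighbor in $R$ and a *level* $\theta_f\in[-\rho,\rho]$, with $x_f\le\theta_f$ or $y_f=\theta_f$.

In a *flood*, the source is silent and the other agents of $U$ broadcast at unit intervals, with one exception. When $x_f$ first equals $\theta_f$, agent $f$ broadcasts and then falls silent. If $y_f=\theta_f$ initially, $f$ is silent from the start.

Let $\phi$ equal $1$ at $u$, $\theta_f$ at each $f\in F$ and $0$ outside $U$, and satisfy $\phi_i=(P\phi)_i$ elsewhere.

**Lemma 4.** *We have $\|\phi\|\le1$, $\phi_i\ge9\rho$ for $i\in R$, and $(P\phi)_i\ge9\rho$ whenever $i$ has a neighbor in $R$. Let the initial size be at most $M$, and let $0<\delta\le\rho$. After time $O(n^3\log(M/\delta))$, the flood can be ended in a quiet state with $y_f=\theta_f$ on $F$ and $\|\xi-\phi\|,\|y-\phi\|\le\delta$.*

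*Proof.* The maximum principle gives $-\rho\le\phi_i\le1$. Along a path from $u$ in $R$, the nonnegative function $\phi+\rho$ decreases by a factor of at most $n$ per step. As $n^{-n}=10\rho$, the lower bounds follow. They also hold for the vector $\phi'$ defined in the same way from any subset $F'\subset F$.

While the silent members of $F$ are exactly $F'$, Lemma 1 applies to $\xi-\phi'$, with the rows of all silent agents deleted. If this phase lasted for time $\Theta$, every $f\in F$ would have $x_f\ge8\rho>\theta_f$. So another member of $F$ falls silent before then.

Once $F'=F$, Lemma 1 gives the bound on $\xi$, and hence on all later broadcasts. Continue for time $h+1$, stop broadcasting, and wait for time $h$. ∎

Let $U$ be connected with $\#U\ge3$, and let $u$ be removable. The network is *primed at $u$* if it is quiet and, after multiplication by a nonzero constant,

- $y_u=1$, $\xi_u\in[\tfrac12,2]$, and the size is at most $2/\rho$;
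- $\xi_i,y_i\le-1$ for $i\in U\setminus\{u\}$, and $x_i\le-1$ for $i\in U$.

If $f$ is removable, a flood with $F=\{f\}$, $\theta_f=-\rho$ and $\delta=\rho^2$ leaves the network primed at $f$. This follows from Lemma 4 after division by $y_f$. We call it a *priming flood*.

**Step 1: Priming the network.** Initially $U$ contains all agents. Let $\ell>0$ be the length of the interval spanned by the entries of $x$ and $y$.

There are a removable $f$ and a $u\ne f$ such that $x_u$ or $y_u$ differs from $x_f$ by at least $\ell/4$. Otherwise, take two removable vertices $f$ and $f'$. The open intervals of radius $\ell/4$ around $x_f$ and $x_{f'}$ would overlap and cover all the values, which is impossible.

Let $u$ broadcast if necessary, and shift and rescale so that $y_u=1$ and $x_f=-1$. A priming flood then primes the network at $f$. If $A$ is nonsingular, Cramer's rule gives $\|P^{-1}\|\le n^{n+1}$, so this flood starts with size at most $9n^{n+1}$.

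**Step 2: Parking an agent when $\#U\ge4$ and $U$ is not a path.** If $U$ is a cycle, let $w$ be any vertex and let $u,v$ be its neighbors. Otherwise $U$ has a vertex of degree at least three, and hence a spanning tree with three leaves $u,v,w$. In both cases, deleting $\{u\}$, $\{w\}$, $\{v,w\}$ or $\{u,w\}$ leaves a connected graph to which each deleted vertex is adjacent. By a priming flood, we may assume that the network is primed at $u$.

Flood from $u$ with $F=\{v,w\}$, $\theta_v=-\rho$, $\theta_w=-\rho^7$ and $\delta=\rho^8$. After division by $-\rho$, the size is at most $2/\rho$, all $x_i\le-1$ on $U$, and

$$y_v=1,\qquad y_w=\rho^6,\qquad\xi_w\in[\rho^6/2,\,2\rho^6].$$

As a reference run, take the flood from $v$ with $F=\{u,w\}$, $\theta_u=-\rho$, $\theta_w=\rho^6$ and $\delta=\rho^2$. Agent $w$ is silent in this run, and $x_w\ge8\rho$ at its end time $t_2$. Let $t_1$ be the first zero of $x_w$, and let $t_0$ be the last earlier time with $x_w=-\rho^2$.

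Keep all instants of the reference run, and add a broadcast of $w$ at a time $s\in[t_0,t_1)$. Its value lies in $[-\rho^2,0)$. Therefore $\xi_w$ vanishes at $\tau(s)+h$, where

$$\tau(s)=s+\log\big(1+\xi_w(s+h)/|x_w(s)|\big).$$

The signal $y_w$ differs from its reference by at most $2\rho^2$, and all other agents follow the same averaging rules in both runs. So the two runs differ by at most $2\rho^2$ throughout.

We have $\tau(t_0)-t_0\le2\rho^4$ and $|\dot x_w|\le4/\rho$. Hence $x_w<0$ on $[t_0,\tau(t_0)]$ in both runs, and in particular $\tau(t_0)<t_2$. The function $\tau$ is continuous and tends to infinity as $s\to t_1$. At the first $s$ with $\tau(s)=t_2$, the modified run has $x_w(\tau(s))\ge8\rho-2\rho^2>0$. By (F2), some $s$ with $\tau(s)\le t_2$ gives $x_w(\tau(s))=0$.

Let $w$ broadcast again at $\tau(s)$. This zero arrives exactly when $\xi_w=0$, so $w$ is parked. The bound $2\rho^2$ still holds, so at time $t_2+h$ both $\xi$ and $y$ are within $3\rho^2$ of the vector $\phi$ of the reference flood. Division by $y_u$ shows that the network is primed at $u$, with $U\setminus\{w\}$ in place of $U$.

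**Step 3: Parking an agent when $\#U\ge4$ and $U$ is a path.** Write the path as $w,v_1,\dots,v_k$, where $k\ge3$ and the network is primed at $w$. Start a flood from $w$ with $F=\{v_1\}$ and level $-\rho$. By Lemma 4, there is a first time $t_0$ with $x_{v_1}=\rho^4$. At $t_0$, let $v_1$ broadcast and stop the flood.

All earlier broadcasts of $v_1$ in this flood were at most $-\rho$, so $\xi_{v_1}\le-\rho$ until $t_0+h$. Induction over the broadcasts gives $\xi_{v_l},y_{v_l}\le-\rho n^{1-l}$ for $l\ge2$. These bounds persist while the agents are silent, so $x_{v_k}\le-\rho^2$.

From $t_0+h$ on, $\xi_{v_1}$ moves towards $\rho^4$. It vanishes at a time $t^*=t_0+O(\Lambda)$ with $e^{t_0-t^*}\le\rho^3$. Since $x_w=\xi_{v_1}/d_w$, we also have $x_w(t^*)=0$. Let $w$ broadcast at some $s\in[t_0,t^*]$ and at $t^*$. Then

$$\xi_w(t^*+h)=e^{s-t^*}\xi_w(s+h)+(1-e^{s-t^*})x_w(s).$$

This is positive for $s=t^*$ and at most $2\rho^3-\rho/(2n)<0$ for $s=t_0$. Hence some $s$ parks $w$. Divide by $\rho^4$. A priming flood with source $v_1$ then primes the shorter path at $v_k$.

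**Step 4: A simultaneous zero crossing of the last three agents.** Steps 2 and 3 reduce $U$ to three agents. Label them $1,2,3$ so that the network is primed at $3$ and agent $2$ is adjacent to the other two. Let $\iota=1$ if agents $1$ and $3$ are adjacent, and $\iota=0$ otherwise. Then

$$x_1=\frac{\xi_2+\iota\xi_3}{d_1},\qquad x_2=\frac{\xi_1+\xi_3}{d_2},\qquad x_3=\frac{\xi_2+\iota\xi_1}{d_3}.\tag{4}$$

We say that there is a *crossing* at $t_c$ with *velocity* $\alpha\in\mathbb R^3$ if the network is quiet at $t_c-h$ and, without further broadcasts,

$$\xi_i(t)=(1-e^{t_c-t})\alpha_i\qquad(t\ge t_c-h,\ i=1,2,3).\tag{5}$$

Flood from $3$, with $F$ the set of its neighbors in $U$, all levels $-\rho$, and $\delta=\rho^2$. Reset the time to $0$. Now $\xi_3,y_3\in[0.9,1.1]$, and $\xi_i,y_i\in[-2\rho,-\rho/(2n)]$ for $i=1,2$.

Put $t_c=K\Lambda$, with $K$ sufficiently large depending on $h$. The implied constants in this step do not depend on $K$. Let agent $2$ broadcast at time $0$. Then $y_2\ge1/(2n)$, so $\xi_2\ge1/(4n)$ from time $h+1$ until the next broadcast of agent $2$ arrives. We add one more broadcast for each agent.

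*Agent 3.* We have $x_3(h)\le-\rho/(2n^2)$ and $x_3(h+1)>0$. A broadcast at $h$ makes $\xi_3(t_c)<0$, while a broadcast at the first zero of $x_3$ makes $\xi_3(t_c)>0$. Choose an instant in between for which $\xi_3(t_c)=0$. The broadcast value lies in $[-2\rho,0]$.

*Agent 2.* Now $\xi_3(h+1)\ge0.9/e-2\rho$, so $x_2(h+1)>0$. At $t_3=2h+1+\log(5n/\rho)$ we have $\xi_3\le\rho/(4n)$, so $x_2(t_3)\le-\rho/(4n^2)$. As before, a broadcast at some instant between a zero of $x_2$ in $(h+1,t_3)$ and $t_3$ gives $\xi_2(t_c)=0$. For $t\ge t_3+h$, agents $2$ and $3$ then follow the formula in (5), with

$$\alpha_2,\alpha_3<0,\qquad|\alpha_2|,|\alpha_3|=e^{-t_c+O(\Lambda)}.$$

*Agent 1.* For $s\in[t_c/3,\,2t_c/3]$, equation (4) gives $x_1(s)=e^{-s+O(\Lambda)}$. A broadcast at $s$ leads to

$$\xi_1(t_c)=e^{s+h-t_c}\xi_1(s+h)+(1-e^{s+h-t_c})x_1(s),$$

where $\xi_1(s+h)=-e^{O(\Lambda)}$. This is positive at $s=t_c/3$ and negative at $s=2t_c/3$, so it vanishes for some $s$. For that instant, $\alpha_1=x_1(s)\ge e^{-2t_c/3-O(\Lambda)}$.

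We have obtained a crossing with $\alpha_1\ge2\max(|\alpha_2|,|\alpha_3|)$ and $\alpha_2,\alpha_3<0$. Once $K$ is fixed, all ratios $|\alpha_i/\alpha_j|$ are $e^{O(\Lambda)}$.

**Step 5: Changing the velocity and parking all three agents.** Consider a crossing at time $0$ with $\|\alpha\|=1$. Let $\mu$ be given by (4) with $\alpha$ in place of $\xi$, so that $x_i(t)=(1-e^{-t})\mu_i$.

Let agent $i$ broadcast at two instants $-s_i\le\delta_i$. Suppose that all six instants lie in one interval of length $h$ that starts no earlier than $-h$. Because of the delay, none of these broadcasts affects the value of another. Integration gives, for $t\ge h+\delta_i$,

$$\xi_i(t)=(1-e^{-\delta_i})\mu_i+e^{h-t}\Psi_i(s_i,\delta_i),\tag{6}$$

$$\Psi_i(s,\delta)=(e^{-s}-e^{-h})\alpha_i-(e^{s+\delta}+e^{-s}-2)\mu_i.$$

Write $\psi_i(s)=\Psi_i(s,0)$. Then

$$\psi_i(0)=(1-e^{-h})\alpha_i,\qquad\psi_i(h)=-2(\cosh h-1)\mu_i.$$

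If all $\alpha_i$ are positive, so are all $\mu_i$, and each $\psi_i$ has a zero $s_i\in(0,h)$. With $\delta_i=0$, equation (6) shows that all three agents are parked at time $h$. It remains to reach a crossing with a positive velocity.

**Lemma 5.** *Let $0<\sigma\le1/2$ and $\beta\in\mathbb R^3$. Suppose that $|\mu_i|\ge\sigma$ and $[\beta_i-\sigma,\beta_i+\sigma]\subset\psi_i([0,h])$ for each $i$. Then two broadcasts per agent produce, within time $O(\log(1/\sigma))$, a crossing whose velocity is a nonzero multiple of $\beta$.*

*Proof.* The functions $\Psi_i$ have a Lipschitz constant $L=O(1)$ in each variable on $[0,h]\times[-h,h]$. Put $\zeta=\min(h/4,\,\sigma/(3L))$, and define $\delta_i$ by $(1-e^{-\delta_i})\mu_i=-\eta\beta_i$. If $\eta>0$ is a sufficiently small constant times $\sigma^2$, then $|\delta_i|\le\zeta$ and $\log(1/\eta)\ge2h$.

Every value of $\psi_i$ on $[0,h]$ is within $2L\zeta<\sigma$ of a value of $\Psi_i(\cdot,\delta_i)$ on $[\zeta,h-\zeta]$. Hence $\Psi_i(s_i,\delta_i)=\beta_i$ for some $s_i\in[\zeta,h-\zeta]$. All instants lie in $[\zeta-h,\zeta]$, so (6) gives $\xi_i(t)=(e^{h-t}-\eta)\beta_i$. This is a crossing at $h+\log(1/\eta)$ with velocity $-\eta\beta$. ∎

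For $0\le s\le1$ we have $1-e^{-s}\ge s/2$ and $2(\cosh s-1)\le2s^2$. Taking $s=(1-e^{-h})|\alpha_i|/8$ and using $|\mu_i|\le1$, we find that

$$\text{the range of }\psi_i/\psi_i(0)\text{ on }[0,h]\text{ contains }[1-|\alpha_i|/32,\ 1].\tag{7}$$

Put $q=0.99$ and $\nu=\min_i|\alpha_i|/100$. Take $\beta_i=(1-\nu)\psi_i(0)$, and multiply one entry of largest modulus by a further factor in $[q,1]$. By (7), Lemma 5 applies with $\sigma=e^{-O(\Lambda)}$, provided that all $|\alpha_i|$ and $|\mu_i|$ are at least $e^{-O(\Lambda)}$. Up to a common factor, we can thus shrink the largest entry of the velocity by any factor in $[q,1]$ and keep the others.

We now ignore common factors and scale the velocity from Step 4 so that $\min(|\alpha_2|,|\alpha_3|)=1$. Choose $\vartheta\in\{\frac13,\frac23\}$ such that $\log_q\max(|\alpha_2|,|\alpha_3|)$ is at distance at least $1/6$ from $\vartheta+\mathbb Z$. As long as the largest modulus exceeds $1$, lower it to the next point of $q^{\vartheta+\mathbb Z}$ if it is $|\alpha_1|$, and to the next point of $q^{\mathbb Z}$ otherwise.

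The ratios $|\alpha_1/\alpha_2|$ and $|\alpha_1/\alpha_3|$ stay outside $(q^{1/6},q^{-1/6})$. By (4), the required bounds on $|\mu_i|$ therefore hold throughout. After $O(\Lambda)$ steps,

$$\alpha=(q^\vartheta,-1,-1).$$

At this velocity, all $\mu_i$ are negative, with modulus at least a constant times $1/n$. Hence $\psi_i(0)<0<\psi_i(h)$ for $i=2,3$. Apply Lemma 5 once more, with $\beta_1=q\psi_1(0)$, which (7) permits, and with $\beta_i=\psi_i(h)/2$ for $i=2,3$. After rescaling, the new velocity is positive, and we park all three agents as described above.

Finally, let $A$ be nonsingular. Steps 1–4 use $O(n)$ floods of duration $O(n^3\Lambda)$ and $O(n)$ further phases of duration $O(\Lambda)$. Step 5 takes time $O(\Lambda^2)$. An agent broadcasts at unit intervals during floods, plus $O(1)$ times per flood, phase or application of Lemma 5. The cost is therefore $O(n^4\Lambda)=O(n^5\log n)$. ∎
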